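\documentclass{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RI}{R_{\mathrm{I}}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{How Many Tests Is a False Positive Worth?\\
Limits of Adaptive Group Testing at Low Prevalence without False Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests can be saved by treating some healthy individuals as infected.
Koliander and Pichler bounded this saving by Shannon's rate-distortion function and asked for the true trade-off.
We study adaptive strategies with perfect tests, independent infections of prevalence $p$, no false negatives, and on average $D$ false positives per individual.
If $p\ll D\ll1$, the best strategy exceeds the rate-distortion bound by between $0.10$ and $1.48$ tests per infected individual.
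If $D=\varepsilon p$ with $\varepsilon\in(0,1]$ fixed and $p\to0$, each false positive saves between $0.96$ and $21+o(1)$ tests compared to exact identification, whereas the rate-distortion bound drops by more than $\log_2(1/\varepsilon)$ tests per false positive.
The lower bounds remain valid if false negatives are allowed but cost at least $(1-p)/p$ times as much as false positives.
\end{abstract}
\begin{keyword}
group testing \sep rate-distortion theory \sep converse bounds \sep one-sided error
\end{keyword}

\maketitle

\section{Introduction}

A group test reveals whether a pool of samples contains an infected individual \cite{dorfman}.
We consider \emph{probabilistic, adaptive} group testing: individuals are infected independently with a known probability $p$, tests make no errors, and each pool may depend on all earlier results.

For small $p$, group tests identify the infected individuals almost as efficiently as arbitrary yes/no questions.
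One might expect the same when some wrong assignments are tolerated.
We show that the restriction to group tests then has a cost in the second-order term that no strategy can avoid, provided false negatives are sufficiently expensive.

\subsection*{Previous work}

Koliander and Pichler \cite{kp} assigned costs to false positives and false negatives and bounded the expected cost of every strategy by the information distortion-rate function.
They noted that the bound fails to be tight at zero cost and large prevalence, by a theorem of Ungar \cite{ungar}, and posed the problem of characterizing the true function \cite[Sec.~5]{kp}.
To our knowledge, no stronger lower bound has been published for adaptive strategies at positive cost and low prevalence.

For exact identification, Aldridge \cite{aldridge} analyzed a version of Hwang's binary splitting \cite{hwang}.
Its behaviour as $p\to0$ was studied by Zaman and Pippenger \cite{zp} and is governed by optimal codes for the geometric distribution \cite{gv}.
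In this limit, it exceeds the entropy by less than $0.033$ tests per infected individual.

Work on approximate recovery and list decoding \cite{sc}, \cite[Sec.~5.1]{ajs} has concentrated on the leading term of the number of tests.
For \emph{non-adaptive} designs, McMorrow and Scarlett \cite{ms} determined this term for finding a superset of the infected set in the sparse regime, and Agarwal, Jaggi, and Mazumdar \cite{ajm} improved the entropy bound at constant prevalence using inequalities of Shearer type \cite{mt}.
These arguments use that the design is fixed in advance.

Our proofs borrow several further ideas.
The ``uncleared'' and ``confirmed'' individuals below are the possible and definite defectives of \cite{abj}.
Revealing part of the infected set is a standard device in converse proofs \cite{as}, and correlation inequalities were applied to group testing in, e.g., \cite{individual}.
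Our bound on the number of informative tests per individual is related in spirit to the dependence balance bound for feedback channels \cite{hw}.

\subsection*{Contributions}

We prove two lower bounds for all adaptive strategies without false negatives, and transfer them to large finite false negative costs.
First, at low prevalence and with a small false positive fraction of order at least $p$, the bound of \cite{kp} can be raised by a constant number of tests per infected individual.
A simple strategy shows that it cannot be raised by more than a constant.
Second, if there are $\varepsilon$ false positives per infected individual, with $\varepsilon\le1$ fixed and $p\to0$, the saving over exact identification is of order $\varepsilon$ tests per infected individual.
Rate-distortion theory suggests the order $\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$, which is too large by an unbounded factor.

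Section~\ref{sec:problem} fixes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:example} gives a numerical example.
Section~\ref{sec:details} derives the theorems from four information-theoretic lemmas, and Section~\ref{sec:discussion} discusses limitations.
The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

Let $X_1,\dots,X_N$ be independent Bernoulli($p$) random variables, and let $J=\{n:X_n=1\}$ be the infected set.
A \emph{strategy} is a finite deterministic decision tree.
At step $t$, it chooses a pool $T_t\subseteq\{1,\dots,N\}$ based on the earlier results, and observes $Z_t=1$ if $T_t\cap J\ne\emptyset$ and $Z_t=0$ otherwise.
After $K$ tests, it declares every individual infected or healthy.
A false positive costs $1$ and a false negative costs $a\in(0,\infty]$, where $a=\infty$ means that false negatives are forbidden.

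The number $K$ may depend on the results, and the \emph{rate} is $\E[K]/N$.
Let $R(p,a,D)$ be the infimum of the rate over all $N$ and all strategies with expected cost at most $D$ per individual.
Applying different strategies to different parts of the population shows that $R$ is convex in $D$.
Lower bounds on $R$ hold for every $N$ and apply, in particular, to the fixed test budgets of \cite{kp}.
Upper bounds carry over to fixed budgets with an arbitrarily small loss in rate and cost: run many independent copies, and declare all unfinished individuals infected when the budget is exhausted.

Throughout, $\log$ has base $2$ and $H_2$ is the binary entropy function.
The bound of \cite[Theorem~3.1]{kp} is the information rate-distortion function $\RI(p,a,D)$.
This is the minimum of $I(X_1;Y)$ over all binary $Y$ with expected cost at most $D$.
We omit the argument $a$ when $a=\infty$.
In that case, the joint law of $X_1$ and $Y$ is determined by the false positive probability, and for $D=\varepsilon p\le1-p$ we obtain
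\begin{equation}\label{eq:RI}
\RI(p,D)=H_2(p)-p\,\sigma(\varepsilon),\qquad
\sigma(\varepsilon)=\log(1+\varepsilon)+\varepsilon\log\Big(1+\frac1\varepsilon\Big).
\end{equation}
We will use the estimates
\begin{equation}\label{eq:RIest}
H_2(p)-\RI(p,D)\ge D\log\frac{ep}{D},\qquad
\RI(p,D)\ge p\log\frac1{p+D}.
\end{equation}
The first follows from $(1+\varepsilon)\ln(1+\varepsilon)\ge\varepsilon$.
The second follows from $I(X_1;Y)\ge p\,\KL(P_{Y|X_1=1}\|P_Y)$, where $\KL$ denotes relative entropy.

\section{Results}\label{sec:results}

Our first result bounds the gap between group testing and unrestricted source coding from both sides.
For $\varepsilon>0$, define
\begin{equation}
\gamma(\varepsilon)=-\frac12\log\bigg(1-\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^{2+2\varepsilon}\bigg).
\end{equation}
This function is positive and increases to $-\frac12\log(1-e^{-2})=0.1048\ldots$ as $\varepsilon\to\infty$.

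\begin{theorem}\label{thm:gap}
If $p,D>0$ and $p+D$ is sufficiently small, then
\begin{equation}
\gamma(D/p)-o(1)\le\frac{R(p,D)-\RI(p,D)}{p}\le1.48,
\end{equation}
where the term $o(1)$ depends only on $p+D$ and vanishes as $p+D\to0$.
\end{theorem}

When false positives are much rarer than infections, a different argument gives more.
By \eqref{eq:RIest}, the rate-distortion bound then drops below the entropy by at least $\log(ep/D)$ tests per false positive.

\begin{theorem}\label{thm:few}
\begin{enumerate}
\item[(a)] Let $p\to0$, and let $0<D\le p$ satisfy $\log(p/D)=o(\log(1/p))$. Then, for all sufficiently small $p$,
\begin{equation}
R(p,D)\ge H_2(p)-5.81\,D.
\end{equation}
\item[(b)] For all $p\le1/2$ and $0<D\le2^{-8}$,
\begin{equation}
R(p,D)\ge H_2(p)-D\big(\log\log(1/D)+4\big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) improves on \eqref{eq:RI} as soon as $D\le p/21$.
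We can also compare with the best exact identification strategy, without knowing its rate.

\begin{corollary}\label{cor:saving}
\begin{enumerate}
\item[(a)] Fix $\varepsilon\in(0,1]$. As $p\to0$, eventually
\begin{equation}
0.96\le\frac{R(p,0)-R(p,\varepsilon p)}{\varepsilon p}\le21+o(1).
\end{equation}
\item[(b)] If $p\le1/2$, $D>0$, and $D/p\to0$, then
\[
H_2(p)-R(p,D)\le o(1)\cdot\big(H_2(p)-\RI(p,D)\big).
\]
\end{enumerate}
\end{corollary}

Our upper bounds on $R$ combine known strategies.
As in \cite{kp}, we split the population into disjoint groups of size $u$ and declare all members of positive groups infected.
The positive groups are found by binary splitting \cite{aldridge,zp}, with each group treated as one sample.

\begin{lemma}\label{lem:strategy}
If $u\ge1$ is an integer and $up$ is smaller than a suitable absolute constant, then
\begin{equation}
R\big(p,(u-1)p\big)\le H_2(p)-p\log u+0.033\,p.
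\end{equation}
\end{lemma}

Finally, we return to finite false negative costs.

\begin{lemma}\label{lem:finite}
If $a\ge(1-p)/p$, then $R(p,a,D)=R(p,D)$.
For every $a$ such that $f=D/a\in(0,1/2]$, both $R(p,D)-R(p,a,D)$ and $\RI(p,D)-\RI(p,a,D)$ lie in $[0,f\log(8/f)]$.
\end{lemma}

Thus, for $a\ge(1-p)/p$, all the above bounds on $R(p,D)$ hold for $R(p,a,D)$.
The improvement over \cite{kp} is then at least as large as for $a=\infty$, because $\RI(p,a,D)\le\RI(p,D)$.
If $D/p$ is fixed, the weaker condition $a/\log(1/p)\to\infty$ already gives $f\log(8/f)=o(p)$.
Theorem~\ref{thm:gap} and Corollary~\ref{cor:saving}(a) then hold for the cost $a$, up to additional terms $o(1)$.

\section{Example case}\label{sec:example}

The Austrian case study of \cite{kp} takes $p=0.029$ for the general population and calibrates the costs by $a\approx(1-p)/p$.
Consider this population alone, with $a=(1-p)/p$ and $D=10^{-5}$.
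By \eqref{eq:RIest}, the rate-distortion bound is at most $H_2(p)-12.9\,D$.
Theorem~\ref{thm:few}(b) and Lemma~\ref{lem:finite} show that every strategy needs a rate of at least $H_2(p)-8.1\,D$.
The ratio of the two coefficients grows without bound as $D\to0$.
At this prevalence, our explicit bound helps only close to exact identification, and it does not change the figures given in \cite{kp} for small test budgets.

\section{Information theoretic details}\label{sec:details}

Fix a strategy without false negatives and with expected cost at most $D$ per individual.
Set $T_t=\emptyset$ and $Z_t=0$ for $t>K$, and write $\mathbf Z$ for the vector of results.
Let $\pi_t=\Pr[Z_t=1\mid Z_1,\dots,Z_{t-1}]$.
By the chain rule, the \emph{redundancy} of the strategy is
\begin{equation}\label{eq:Delta}
\Delta:=\E[K]-H(\mathbf Z)=\E\sum_{t\le K}\big(1-H_2(\pi_t)\big)\ge0.
\end{equation}

An individual is \emph{uncleared} if it belongs to no negative pool.
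Let $U\supseteq J$ be the set of uncleared individuals, and let $F=U\setminus J$.
A pool is positive if and only if it meets $U$.
The infected set $U$ would therefore produce the same results as $J$, so the strategy must declare all of $U$ infected.
Hence $\E|F|\le DN$.

The first lemma accounts for all tests exactly.

\begin{lemma}\label{lem:account}
Let $V\subseteq U$ be determined by $\mathbf Z$, with $U\setminus V\subseteq J$.
Let $Q$ be the law of a random subset of $V$ that contains each element independently with probability $\beta\in(0,1)$, and put $G=\E\,\KL(P_{J\cap V|\mathbf Z}\|Q)\ge0$. Then
\begin{equation}
\E[K]=NH_2(p)-\E|J\cap V|\log\frac1\beta-\E|F|\log\frac1{1-\beta}+\Delta+G.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathbf Z$ is a function of $J$, we have $H(\mathbf Z)=NH_2(p)-H(J|\mathbf Z)$.
Moreover, $H(J|\mathbf Z)=H(J\cap V|\mathbf Z)=-\E\log Q(J\cap V)-G$, and $Q(J\cap V)=\beta^{|J\cap V|}(1-\beta)^{|F|}$.
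\end{proof}

The second lemma expresses a restriction specific to group tests: an individual remains uncleared only if all of its tests are positive.
Give test $t$ the \emph{weight} $w_t=\log(1/\pi_t)$ if $Z_t=1$, and $w_t=0$ otherwise.
The \emph{load} of individual $n$ is $d_n=\sum_{t:n\in T_t}w_t$.

\begin{lemma}\label{lem:load}
We have $\E\sum_{n\in U}2^{d_n}\le N$.
Consequently, every random set $A\subseteq U$ with $\E|A|=xN$ satisfies $\E\sum_{n\in A}d_n\le Nx\log(1/x)$.
\end{lemma}

\begin{proof}
With the convention $0/0=0$, the product $\prod_{t:n\in T_t}Z_t/\pi_t$ equals $2^{d_n}$ if $n\in U$ and $0$ otherwise.
The event $n\in T_t$ is determined by the earlier results, and $Z_t/\pi_t$ has conditional mean at most $1$ given these results.
Thus the product has mean at most $1$, and we sum over $n$.
For $x>0$, Jensen's inequality gives
\[
\frac1{xN}\E\sum_{n\in A}d_n\le\log\bigg(\frac1{xN}\E\sum_{n\in A}2^{d_n}\bigg)\le\log\frac1x.\qedhere
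\]
\end{proof}

Equality in the rate-distortion bound would require balanced tests and a product posterior on $U$.
With balanced tests, however, Lemma~\ref{lem:load} leaves room for only about $2/\beta$ uncleared individuals in an average positive pool, where $\beta=p/(p+D)$.
The product measure misses such a pool with substantial probability, whereas $J$ never does.
The third lemma quantifies this conflict.

\begin{lemma}\label{lem:dependence}
In Lemma~\ref{lem:account}, take $V=U$ and $\beta=p/(p+D)$.
If $\Delta+G\le pN$, then $G\ge\big(\gamma(D/p)-o(1)\big)pN$ as $p+D\to0$, where the term $o(1)$ depends only on $p+D$.
\end{lemma}

Call $n$ \emph{confirmed} if $T_t\cap U=\{n\}$ for some $t$.
The set $W$ of confirmed individuals is determined by $\mathbf Z$ and contained in $J$.
Let $S=J\setminus W$ and $s=\E|S|/N$.
The fourth lemma shows that, unless the redundancy is large, a few false positives can keep only a few infections unconfirmed.

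\begin{lemma}\label{lem:confirmed}
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, under the assumptions of Theorem~\ref{thm:few}(a) and for all sufficiently small $p$,
\[
s\le20D+\frac{C\Delta}{N\log(1/p)}.
\]
\item[(b)] Under the assumptions of Theorem~\ref{thm:few}(b),
\[
s\le D+2.41\,D\log(1/D)+5.3\,\Delta/N.
\]
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:dependence} and~\ref{lem:confirmed} are proved in \ref{app:it}, and Lemmas~\ref{lem:strategy} and~\ref{lem:finite} in \ref{app:strategies}.
We now deduce the main results.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Lemma~\ref{lem:account} with $V=U$ and $\beta=p/(p+D)$, together with \eqref{eq:RI}, gives
\begin{equation}\label{eq:gap}
\E[K]\ge N\RI(p,D)+\Delta+G.
\end{equation}
If $\Delta+G>pN$, the lower bound follows from $\gamma<1$.
Otherwise it follows from Lemma~\ref{lem:dependence}.

For the upper bound, let $\varepsilon=D/p\in[u-1,u]$ with $u\ge1$ an integer.
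Let $\ell$ be the affine function with $\ell(u-1)=\log u$ and $\ell(u)=\log(u+1)$.
Since $(u+1)p\le2(p+D)$, Lemma~\ref{lem:strategy} and convexity yield
\[
R(p,D)-\RI(p,D)\le p\big(\sigma(\varepsilon)-\ell(\varepsilon)+0.033\big).
\]
On $(u-1,u]$, we have $\sigma'(\varepsilon)=\log(1+1/\varepsilon)\ge\ell'$.
Therefore $\sigma(\varepsilon)-\ell(\varepsilon)\le\sigma(u)-\ell(u)=u\log(1+1/u)\le\log e<1.443$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
For $M>0$, Lemma~\ref{lem:account} with $V=U\setminus W$ and $\beta=M/(M+1)$ gives
\begin{equation}\label{eq:M}
\frac{\E[K]}N\ge H_2(p)-s\log\Big(1+\frac1M\Big)-D\log(M+1)+\frac\Delta N.
\end{equation}
For (a), take $M=20$ and insert Lemma~\ref{lem:confirmed}(a).
The resulting coefficient of $\Delta$ is positive for small $p$, and $20\log(21/20)+\log21<5.81$.

For (b), take $M=\log(1/D)\ge8$ and insert Lemma~\ref{lem:confirmed}(b).
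Here $\log(1+1/M)\le(\log e)/M<0.181$, so the coefficient of $\Delta/N$ is at least $1-5.3\cdot0.181>0$.
The multiple of $D$ that is subtracted is at most $0.181+2.41\log e+\log M+0.181<\log M+4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:saving}]
(a) Lemma~\ref{lem:strategy} with $u=2$ and the entropy bound $R(p,0)\ge H_2(p)$ give $R(p,p)\le R(p,0)-0.96p$.
The left inequality follows by convexity.

For the right inequality, take a strategy with cost at most $D=\varepsilon p$ and rate at most $R(p,D)+p^2$.
By \eqref{eq:gap} and Theorem~\ref{thm:gap}, it has $\Delta=O(pN)$.
Testing each member of $U\setminus W=S\cup F$ individually then identifies $J$ exactly.
By Lemma~\ref{lem:confirmed}(a), this increases the rate by at most $s+D\le21D+o(p)$.

(b) Put $x=\log(p/D)$, so that $x\to\infty$.
By \eqref{eq:RIest}, it suffices to show $H_2(p)-R(p,D)\le o(x)D$.
If $\log(1/p)\le x^2$, then $\log\log(1/D)\le\log(x^2+x)=o(x)$, and we use Theorem~\ref{thm:few}(b).
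If $\log(1/p)>x^2$, then $p\to0$ and $x=o(\log(1/p))$, and we use Theorem~\ref{thm:few}(a).
\end{proof}

\section{Discussion}\label{sec:discussion}

At low prevalence and without false negatives, the bound of Koliander and Pichler is accurate to within $1.48$ tests per infected individual whenever the false positive fraction is small.
If this fraction is of order at least $p$, a gap of a constant number of tests per infected individual is unavoidable.
Closer to exact identification, the bound overstates the value of a false positive by an unbounded factor.
These conclusions have the following limitations.
\begin{itemize}
\item The constants in our upper and lower bounds do not match. The exact characterization asked for in \cite{kp} is not obtained.
\item Theorems~\ref{thm:gap} and~\ref{thm:few}(a) are asymptotic, with slowly decaying error terms. Only Theorem~\ref{thm:few}(b) gives an explicit lower bound at a given prevalence.
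\item False negatives must be expensive, as quantified by Lemma~\ref{lem:finite}. We do not treat a fixed cost $a$ as $p\to0$.
\item We consider a single homogeneous population and perfect tests.
\end{itemize}

It would be interesting to know whether disjoint final groups are optimal to second order.
A positive pair leaves about one bit unresolved at the price of one false positive.
Three individuals, of whom an unknown two are infected, leave $\log3$ bits unresolved at the same price.
Our bounds do not rule out that an efficient strategy can produce many such triples.

\appendix

\section{Proofs of information theoretic results}\label{app:it}

\subsection{Proof of Lemma~\ref{lem:dependence}}

Put $k=pN$, $\Lambda=\log(1/(p+D))$, and $\Lambda'=\Lambda+\sqrt\Lambda$.
All terms $o(1)$ in this proof are bounded by functions of $\Lambda$ that vanish as $\Lambda\to\infty$.

\medskip\noindent\emph{Step 1: the total weight.}
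Let $\bar w=\E\sum_tw_t=\E\sum_{t\le K}\pi_t\log(1/\pi_t)$.
By concavity, $\pi\log(1/\pi)\ge\frac12-|\pi-\frac12|$ on $[0,1]$.
By Pinsker's inequality, $(\pi-\frac12)^2\le1-H_2(\pi)$.
The Cauchy--Schwarz inequality and \eqref{eq:Delta} thus give $\bar w\ge\E[K]/2-\sqrt{\E[K]\Delta}$.
We have $\Delta\le k$, and $\E[K]\ge k\Lambda$ by \eqref{eq:gap} and \eqref{eq:RIest}.
Since $x/2-\sqrt{xk}$ increases for $x\ge k$,
\begin{equation}\label{eq:weight}
\bar w\ge k\big(\Lambda/2-\sqrt\Lambda\big).
\end{equation}

\medskip\noindent\emph{Step 2: removing large loads.}
Let $U'=\{n\in U:d_n\le\Lambda'\}$ and $\phi_n=\max\{d_n-\Lambda,0\}$. Both are determined by $\mathbf Z$.
Conditionally on $\mathbf Z$, apply the variational inequality $\E_P[g]\le\KL(P\|Q)+\log\E_Q[2^g]$ to $g(J)=\sum_{n\in J}\phi_n$.
Using Lemma~\ref{lem:load} and $\beta2^{-\Lambda}=p$, we obtain
\begin{align*}
\E\sum_{n\in J}\phi_n
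&\le G+\E\sum_{n\in U}\log\big(1+\beta(2^{\phi_n}-1)\big)\\
&\le G+(\log e)\,\beta\,\E\sum_{n\in U}2^{d_n-\Lambda}
\le G+k\log e\le3k.
\end{align*}
For $n\in U\setminus U'$, we have $\phi_n>\sqrt\Lambda$ and hence $d_n=\Lambda+\phi_n\le(1+\sqrt\Lambda)\phi_n$.

Let $A_t=T_t\cap U'$ and $r_t=\Pr[J\cap A_t=\emptyset\mid\mathbf Z]$.
A positive pool with $J\cap A_t=\emptyset$ contains a member of $J\setminus U'$. Therefore, by \eqref{eq:weight},
\[
\E\sum_tw_tr_t\le\E\sum_{n\in J\setminus U'}d_n\le3k(1+\sqrt\Lambda)=o(1)\,\bar w.
\]
Jensen's inequality for the concave function $r+H_2(r)$ now gives
\begin{equation}\label{eq:small}
\E\sum_tw_t\big(r_t+H_2(r_t)\big)=o(1)\,\bar w.
\end{equation}

\medskip\noindent\emph{Step 3: Shearer's inequality.}
Fix $\mathbf Z$, and let $P$ be the conditional law of $(X_n)_{n\in U}$.
Write $P_A$ and $Q_A$ for the marginals on $A\subseteq U$.
By the chain rule, $\KL(P\|Q)=\sum_{n\in U}g_n$, where $g_n\ge0$ is the mean relative entropy from Bernoulli($\beta$) of the law of $X_n$ given its predecessors in $U$.
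By convexity, conditioning on fewer predecessors cannot increase this quantity, so $\KL(P_A\|Q_A)\le\sum_{n\in A}g_n$.
Every member of $U'$ has load at most $\Lambda'$, and thus (cf.~\cite{mt})
\begin{equation}\label{eq:shearer}
\Lambda'\,\KL(P\|Q)\ge\sum_tw_t\,\KL(P_{A_t}\|Q_{A_t}).
\end{equation}

\medskip\noindent\emph{Step 4: the contribution of one pool.}
The function $\psi(m)=-\log(1-(1-\beta)^m)$ is convex and decreasing for $m>0$.
Let $\alpha-\lambda m$ be its tangent at $m_0=2/\beta$, so that
\begin{equation}\label{eq:tangent}
\alpha-\lambda m_0=\psi(m_0)=2\gamma(D/p).
\end{equation}
With $y=-m_0\ln(1-\beta)\ge2$, we have $\psi(m_0)=-\log(1-e^{-y})<0.21$ and $\lambda m_0=(\log e)\,y/(e^y-1)<0.46$.
In particular, $0<\alpha<1$.

For $A_t\ne\emptyset$, data processing with respect to the event $J\cap A_t=\emptyset$ gives
$\KL(P_{A_t}\|Q_{A_t})\ge(1-r_t)\psi(|A_t|)-H_2(r_t)$. Hence
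\begin{equation}\label{eq:onepool}
\KL(P_{A_t}\|Q_{A_t})\ge\alpha-\lambda|A_t|-r_t-H_2(r_t).
\end{equation}
This also holds for $A_t=\emptyset$, because then $r_t=1$.

\medskip\noindent\emph{Step 5: summation.}
We have
\[
\E\sum_tw_t|A_t|=\E\sum_{n\in U'}d_n\le\Lambda'(p+D)N=\Lambda'km_0/2.
\]
Insert \eqref{eq:onepool} into \eqref{eq:shearer}, take expectations, and use \eqref{eq:small} to obtain
\[
G\ge\big(\alpha-o(1)\big)\frac{\bar w}{\Lambda'}-\frac{\lambda m_0k}2.
\]
If the factor $\alpha-o(1)$ is negative, then $\gamma(D/p)\le\alpha=o(1)$, and the claim follows from $G\ge0$.
Otherwise, \eqref{eq:weight} and \eqref{eq:tangent} give $G\ge k\big(\gamma(D/p)-o(1)\big)$. \qed

\subsection{Proof of Lemma~\ref{lem:confirmed}(a)}

We describe $J$ by listing $F$ and all of $J$ except a random part of $S$, and then supplying the test results that these lists leave open.
A positive result is left open only if at least two members of its pool were omitted.
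This makes the results cheaper to describe than the omitted individuals, and the difference must be made up by the description of $F$.

Put $L=\log(1/p)$. We may assume $s\ge D$.
Since also $s\le p$, the hypothesis on $D$ gives
\begin{equation}\label{eq:logs}
\log\frac es\le\log\frac eD=(1+o(1))L,\qquad\log\frac{ep}s=o(L),
\end{equation}
uniformly over all strategies.
We use repeatedly that, by subadditivity and concavity of entropy, a random subset of $\{1,\dots,N\}$ with expected size at most $xN$, $x\le1/2$, has entropy at most $NH_2(x)\le Nx\log(e/x)$.

Let $\eta=1/8$.
Given $J$, put each member of $S$ into a set $S'$ independently with probability $\eta$, and let $S''=S\setminus S'$.
The sets $W,F,S',S''$ partition $U$.
Since $J=U\setminus F$ is determined by $\mathbf Z$ and $F$,
\begin{equation}\label{eq:describe}
NH_2(p)\le H(W,S'')+H(F)+H(\mathbf Z\mid W,F,S'').
\end{equation}

\medskip\noindent\emph{Step 1: the lists.}
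By \eqref{eq:logs} and $D\le s$,
\begin{equation}\label{eq:F}
H(F)\le NL\big(D+o(1)s\big).
\end{equation}
Label each individual according to whether it lies in $W$, in $S''$, or in neither.
The average probabilities of the first two labels are $p-s$ and $(1-\eta)s$.
Subadditivity and concavity give
\begin{align}
\frac{H(W,S'')}N
&\le H_2(p-\eta s)+(p-\eta s)\,H_2\Big(\frac{(1-\eta)s}{p-\eta s}\Big)\notag\\
&\le H_2(p)-\eta s\log\frac{1-p}p+s\log\frac{ep}s\notag\\
&=H_2(p)-\big(\eta-o(1)\big)sL.\label{eq:lists}
\end{align}
The second line uses the tangent to $H_2$ at $p$ and the monotonicity of $x\log(ep/x)$ on $(0,p]$.

\medskip\noindent\emph{Step 2: the test results.}
Let $B_t$ be the indicator of the event $\emptyset\ne T_t\cap U\subseteq S$, and $B'_t$ that of $\emptyset\ne T_t\cap U\subseteq S'$.
No member of $S$ is confirmed, so
\begin{equation}\label{eq:two}
B_t=1\quad\text{implies}\quad|T_t\cap S|\ge2.
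\end{equation}
Write $\mathcal G_t=(Z_1,\dots,Z_{t-1},W,F)$ and $b_t=\Pr[B_t=1\mid\mathcal G_t]$.
Both $\mathcal G_t$ and $B_t$ are functions of $J$, and $\Pr[B'_t=1\mid J]\le\eta^2B_t$ by \eqref{eq:two}.
Hence $\Pr[B'_t=1\mid\mathcal G_t]\le\eta^2b_t$.

We have $Z_t=1$ if and only if $T_t$ meets $W\cup F\cup S''$ or $B'_t=1$.
Thus $Z_t$ is a function of $(\mathcal G_t,S'',B'_t)$, and
\begin{align}
H(\mathbf Z\mid W,F,S'')
&\le\sum_tH(B'_t\mid\mathcal G_t)\le\sum_t\E H_2(\eta^2b_t)\notag\\
&\le\eta^2\sum_t\E H_2(b_t)+\eta^2\log\frac e{\eta^2}\;\E\sum_tB_t.\label{eq:thin}
\end{align}
The last step uses $H_2(x)\le x\log(e/x)$ and $b\log(1/b)\le H_2(b)$.

To bound the first sum, note that $B_t=1$ if and only if $Z_t=1$ and $T_t\cap(W\cup F)=\emptyset$.
So $B_t$ is a function of $(\mathcal G_t,Z_t)$.
Since $\mathbf Z$ is a function of $J=W\cup S$,
\begin{equation}\label{eq:base}
\sum_t\E H_2(b_t)\le\sum_tH(Z_t\mid\mathcal G_t)=H(\mathbf Z\mid W,F)\le H(S)\le(1+o(1))NsL.
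\end{equation}
To bound the second sum, note that by \eqref{eq:Delta} the expected number of tests with $\pi_t>2^{-0.99}$ is at most $C_0\Delta$, where $C_0=1/(1-H_2(2^{-0.99}))$.
By \eqref{eq:two}, every other test with $B_t=1$ contributes at least $1.98$ to $\sum_{n\in S}d_n$.
Lemma~\ref{lem:load} and \eqref{eq:logs} therefore give
\begin{equation}\label{eq:count}
\E\sum_tB_t\le C_0\Delta+(1+o(1))\frac{NsL}{1.98}.
\end{equation}

\medskip\noindent\emph{Step 3: comparison.}
Inserting \eqref{eq:F}, \eqref{eq:lists}, and \eqref{eq:thin}--\eqref{eq:count} into \eqref{eq:describe} and dividing by $NL$ yields
\[
\bigg(\eta-\eta^2-\frac{\eta^2\log(e/\eta^2)}{1.98}-o(1)\bigg)s
\le D+\eta^2\log\frac e{\eta^2}\cdot\frac{C_0\Delta}{NL}.
\]
For $\eta=1/8$, the constant in parentheses is $0.0506\ldots>1/20$, which proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:confirmed}(b)}

Call $n\in J$ \emph{essential} if $T_t\cap J=\{n\}$ for some $t$.
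If $n\in J$ is not essential, then by induction on $t$ the infected set $J\setminus\{n\}$ produces the same results as $J$.
For that infected set, $n$ belongs to $F$.
The map $J\mapsto J\setminus\{n\}$ is injective on sets containing $n$ and multiplies probabilities by $(1-p)/p\ge1$.
Summing over $n$, the expected number of infected individuals that are not essential is at most $\E|F|\le DN$.

Each essential $n\in S$ has a pool with $T_t\cap J=\{n\}$, and distinct individuals have distinct such pools.
As $n$ is not confirmed, this pool meets $F$.
It thus remains to count the pools that meet $F$.
By \eqref{eq:Delta}, the expected number of tests with $\pi_t>3/4$ is at most $\Delta/(1-H_2(3/4))\le5.3\Delta$.
Every other pool that meets $F$ contributes at least $\log(4/3)>1/2.41$ to $\sum_{n\in F}d_n$.
By Lemma~\ref{lem:load} and the monotonicity of $x\log(1/x)$ on $[0,D]$, this sum has mean at most $ND\log(1/D)$.
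Adding the three contributions proves the claim. \qed

\section{Evaluation of the testing strategies}\label{app:strategies}

\subsection{Proof of Lemma~\ref{lem:strategy}}

We first recall the exact identification strategy analyzed in \cite[Sec.~V-B]{aldridge}.
Fix $m$, and put $j=\lfloor\log m\rfloor$ and $v=2^{j+1}/m-1\in(0,1]$.
Repeatedly test the first $m$ unclassified individuals.
If the result is positive, locate the first infected one by binary search, using $j$ tests for the first $vm$ positions and $j+1$ tests for the others.
The individuals after it remain unclassified.
With $q=1-p$, the expected number of tests per infected individual found is
\[
\tau=\frac1{1-q^m}+j+1-\frac{1-q^{vm}}{1-q^m},
\]
and the rate tends to $p\tau$ as $N\to\infty$.
For $m=\lceil(\ln2)/p\rceil$ and $p\to0$,
\[
\tau=\log\frac ep+\log\frac{\ln2}e+\log(1+v)+2^{1-v}+o(1).
\]
Here $\log((\ln2)/e)=-1.97146\ldots$, and the maximum of $\log(1+v)+2^{1-v}$ on $[0,1]$ is $2.00419\ldots$, attained near $v=0.174$.
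Thus, for small $p$,
\begin{equation}\label{eq:lossless}
R(p,0)\le p\big(\log(e/p)+0.0328\big).
\end{equation}

Now apply this strategy to disjoint groups of size $u$, which are positive independently with probability $1-q^u\le up$.
Declaring the members of positive groups infected produces no false negatives and, on average, $q-q^u\le(u-1)p$ false positives per individual.
The right-hand side of \eqref{eq:lossless} increases with $p$, so
\[
R\big(p,(u-1)p\big)\le p\big(\log(e/p)-\log u+0.0328\big).
\]
The claim follows from $p\log(e/p)\le H_2(p)+p^2\log e$. \qed

\subsection{Proof of Lemma~\ref{lem:finite}}

Given $\mathbf Z$, everyone outside $U$ is healthy.
The statuses in $U$ follow the product measure conditioned on the increasing event that every positive pool contains an infected individual.
Harris' inequality \cite{harris} states that increasing events are nonnegatively correlated under a product measure.
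Hence $\rho_n:=\Pr[X_n=1\mid\mathbf Z]\ge p$ for $n\in U$.
If $a\ge(1-p)/p$, then $a\rho_n\ge1-\rho_n$, so it is optimal to declare exactly $U$ infected.
This rule has no false negatives, which proves the first claim.

Both differences in the second claim are clearly nonnegative.
A strategy with cost at most $D$ has at most $fN$ false negatives on average.
We correct them by binary splitting among the individuals declared healthy, with a pool size $m=2^j\in(1/(2f),1/f]$.
Each round either clears $m$ individuals (or all remaining ones) with one test, or finds a false negative with at most $1+j$ tests.
The rate increases by at most
\[
\frac1m+\frac1N+(1+j)f\le f\log\frac8f+\frac1N,
\]
and no false positives are added.
The term $1/N$ can be made arbitrarily small by first combining many copies of the strategy.

For $\RI$, let $Y$ have expected cost at most $D$, and let $B$ indicate the event $\{X_1=1,\,Y=0\}$.
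Then $Y+B$ has no false negatives and the same false positives as $Y$, and
\[
I(X_1;Y+B)\le I(X_1;Y)+H(B)\le I(X_1;Y)+f\log(e/f).
\]
This proves the second claim. \qed

\end{document}
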